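\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\PiM}{\Pi_M}
\newcommand{\PiB}{\Pi^{\mathrm{Bar}}}
\DeclareMathOperator{\supp}{supp}

\title{A short proof of the Pass--Hiew limit theorem\\ for three-period martingale optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pass and Hiew characterized the limits of solutions to a three-period martingale optimal transport (MOT) problem as the interaction between the first and last dates tends to zero. We give a simpler proof of this theorem and of the structural and uniqueness results which accompany it. The proof rests on one elementary lemma: almost every component of an optimal mixture is optimal. Applied to conditional probabilities, the lemma gives the characterization without measurable selection. Applied to a random three-point measure, it gives left-monotonicity, uniqueness and an explicit solution, without duality and without assumptions on the marginals.

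We also obtain short proofs of their three uniqueness theorems for the full three-period problem.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Option prices reveal the risk neutral law of an asset at each maturity, but not the joint law across maturities. Minimizing an expected payoff over all martingales with the observed marginals therefore gives a price bound which is independent of any model \cite{BHP}. For two dates, the minimizers are known for a large class of payoffs \cite{BJ,HT}. The same holds for several dates if each interacts only with the first \cite{NST}.

Pass and Hiew \cite{PH} studied three dates which all interact with each other. Their main theorem \cite[Theorem 3.1]{PH} concerns the limit in which the interaction between the outer dates disappears. The limiting coupling is optimal over each of the two time steps, and, conditionally on the middle price, it solves a transport problem with a fixed barycenter. For costs of Spence--Mirrlees type, they show that solutions of this last problem are left-monotone and, under conditions on the marginals, unique \cite[Theorems 3.5 and 3.6]{PH}.

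Their argument passes twice from global to local optimality. The proof of the characterization ends by deducing, from minimality of an integral over the middle price, minimality of almost every integrand. This step is asserted in \cite{PH}. The customary justification is a measurable selection theorem, which allows pointwise improvements to be assembled into one coupling (see \cite[Corollary 5.22]{Villani}, and \cite{Zaev2} for linear constraints). The proof of left-monotonicity then invokes Zaev's monotonicity principle \cite[Theorem 3.6]{Zaev}, which is derived from Kantorovich duality and a minimax theorem. The related principles in \cite{BJ,BG} rely on measurable selection instead. Our purpose is to replace both passages by a single convexity argument.

\subsection{Problem Formulation}

For a compact metric space $\Omega$, let $\cP(\Omega)$ be the set of Borel probability measures, which is compact in the weak topology. We write $\rho(g)=\int g\,d\rho$, and indicate marginals by superscripts.

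Let $X,Y,Z\subset\R^d$ be compact, and let $\mu_X,\mu_Y,\mu_Z$ be probability measures on these sets, increasing in convex order. The set $\PiM=\PiM(\mu_X,\mu_Y,\mu_Z)$ of martingale couplings consists of those $\pi\in\cP(X\times Y\times Z)$ which have these marginals and satisfy
\[
\int g(x)\cdot(y-x)\,d\pi=\int h(x,y)\cdot(z-y)\,d\pi=0
\]
for all continuous $\R^d$-valued $g$ and $h$. It is convex and compact, and it is non-empty by Strassen's theorem \cite{Strassen}. The MOT problem with continuous cost $c$ is
\begin{equation}\label{eq:mot}
\min_{\pi\in\PiM}\pi(c).
\end{equation}
The two-period problems, over $\PiM(\mu_X,\mu_Y)$ and $\PiM(\mu_Y,\mu_Z)$, are defined in the same way.

\subsection{Our Contributions}

The measures whose cost can be lowered by at least a given amount form a closed convex set. So instead of improving many measures one at a time and then averaging the improvements, one can average first and improve once. This is Lemma \ref{lem:mixture}. With it, the characterization of limits (Theorem \ref{thm:limit}) has a complete proof of a few lines. A second application leads to Theorem \ref{thm:local}, which contains \cite[Theorems 3.5 and 3.6, Lemma 3.7]{PH}. Beyond basic measure theory, we use only the separation of a point from a closed convex set. No result of \cite{PH} is assumed.

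Several ingredients come from earlier work. The perturbation inequality and the Markovian gluing in the proof of Theorem \ref{thm:limit} are those of \cite{PH}. Competitors are defined as in \cite{BJ,BG,Zaev}, and the three-point exchange in Lemma \ref{lem:window} is that of Beiglb\"ock and Juillet \cite{BJ}, also used in \cite{PH}. Lemma \ref{lem:mixture} extends the familiar fact that optimality is inherited by restrictions \cite[Theorem 4.6]{Villani}; for a different perturbative route to monotonicity, in classical and weak transport, see \cite{ELN}.

We do not claim that the explicit solution in Theorem \ref{thm:local} is new. It is built from shadows of an atom \cite[Example 4.7]{BJ}, and is, up to reparametrization, a special case of the lifted shadow couplings of \cite{BJshadow}. Pass and Hiew also point out that the uniqueness proofs of \cite{BJ,HT} can be adapted to their problem; see \cite{Griessler} for another proof in the two-period case. Our argument needs none of this theory.

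\subsection{Structure of the Paper}

Section 2 contains the convexity lemma. Section 3 proves the main theorem and then the structure of the conditional couplings. Section 4, which is not needed for these results, recovers the remaining theorems of \cite{PH}.

\section{A preliminary definition and lemma}

Let $\Omega$ be a compact metric space, $c\in C(\Omega)$ and $W\subset C(\Omega)$.

\begin{definition}
Two measures $\rho,\rho'\in\cP(\Omega)$ are \emph{competitors} if $\rho(g)=\rho'(g)$ for all $g\in W$. We call $\rho$ \emph{$(c,W)$-minimal} if $\rho(c)\le\rho'(c)$ for each of its competitors $\rho'$.
\end{definition}

\begin{lemma}[Mixture lemma]\label{lem:mixture}
Let $\beta$ be a random element of $\cP(\Omega)$. If its mean $\E[\beta]$ is $(c,W)$-minimal, then $\beta$ is almost surely $(c,W)$-minimal.
\end{lemma}

\begin{proof}
The pairs of competitors $(\rho,\rho')$ with $\rho'(c)\le\rho(c)-1/n$ form a compact convex subset of $\cP(\Omega)^2$. Its projection $B_n$ onto the first factor is therefore compact and convex, and $\bigcup_nB_n$ is the set of non-minimal measures.

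Suppose that $A=\{\beta\in B_n\}$ has positive probability. The average $\rho=\E[\beta\mid A]$ lies in $B_n$, since no continuous function can strictly separate it from $B_n$. So $\rho$ has a strictly cheaper competitor $\rho'$. Then $\E[\beta\mathbf 1_{A^c}]+\PP(A)\rho'$ is a strictly cheaper competitor of $\E[\beta]=\E[\beta\mathbf 1_{A^c}]+\PP(A)\rho$, a contradiction.
\end{proof}

\section{The limiting problem and its conditional probabilities}

\subsection{Localization at the middle date}

Let $c_1,c_2,c_3$ be continuous, and set
\[
c_\ep(x,y,z)=c_1(x,y)+c_2(y,z)+\ep\,c_3(x,z).
\]
Given $\sigma_X\in\cP(X)$, and $\sigma_Z\in\cP(Z)$ with mean $\bar z$, let $\PiB(\sigma_X,\sigma_Z)$ be the set of their couplings under which the conditional mean of $z$ given $x$ is almost surely $\bar z$. The fixed barycenter problem is
\begin{equation}\label{eq:local}
\min_{\gamma\in\PiB(\sigma_X,\sigma_Z)}\gamma(c_3).
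\end{equation}

\begin{theorem}[{\cite[Theorem 3.1]{PH}}]\label{thm:limit}
Let $\pi_k$ solve \eqref{eq:mot} for the cost $c_{\ep_k}$, where $0<\ep_k\to0$, and suppose that $\pi_k\to\pi_0=\mu_Y(dy)\,\ka_y(dx,dz)$. Then $\pi_0^{XY}$ and $\pi_0^{YZ}$ solve the two-period MOT problems with costs $c_1$ and $c_2$. Moreover, for $\mu_Y$-almost every $y$, the measure $\ka_y$ solves \eqref{eq:local} with $\sigma_X=\ka_y^X$, $\sigma_Z=\ka_y^Z$ and $\bar z=y$.
\end{theorem}

Note that $\ka_y^X$ and $\ka_y^Z$ are the conditional probabilities given $y$ of the two-period solutions $\pi_0^{XY}$ and $\pi_0^{YZ}$.

\begin{proof}
For every $\pi\in\PiM$,
\begin{equation}\label{eq:perturb}
\pi_k(c_0)+\ep_k\pi_k(c_3)\le\pi(c_0)+\ep_k\pi(c_3).
\end{equation}
In the limit, $\pi_0$ minimizes $\pi(c_0)=\pi^{XY}(c_1)+\pi^{YZ}(c_2)$ over $\PiM$. It minimizes each term separately, because any $\alpha\in\PiM(\mu_X,\mu_Y)$ and $\alpha'\in\PiM(\mu_Y,\mu_Z)$ are the projections of $\alpha(dx,dy)\,\alpha'(dz\mid y)\in\PiM$.

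Let $W$ consist of the functions
\begin{equation}\label{eq:W}
u(x,y)+v(y,z)+h(x,y)\cdot(z-y),\qquad u,v,h\text{ continuous}.
\end{equation}
A competitor $\pi$ of $\pi_0$ belongs to $\PiM$ and has $\pi(c_0)=\pi_0(c_0)\le\pi_k(c_0)$. By \eqref{eq:perturb}, $\pi_k(c_3)\le\pi(c_3)$. Letting $k\to\infty$, we see that $\pi_0$ is $(c_3,W)$-minimal.

Now $\pi_0=\int\delta_y\otimes\ka_y\,\mu_Y(dy)$. For almost every $y$, the measure $\delta_y\otimes\ka_y$ is thus $(c_3,W)$-minimal by Lemma \ref{lem:mixture}, and $\ka_y\in\PiB(\ka_y^X,\ka_y^Z)$ with $\bar z=y$ by the martingale property. For any $\gamma$ in this set, $\delta_y\otimes\gamma$ is a competitor of $\delta_y\otimes\ka_y$. Hence $\ka_y(c_3)\le\gamma(c_3)$.
\end{proof}

\subsection{Structure of the conditional couplings}

From now on $d=1$.

\begin{definition}
The cost $c_3$ satisfies the \emph{martingale Spence--Mirrlees condition} if $c_3(x',\cdot)-c_3(x,\cdot)$ is strictly concave whenever $x<x'$. A coupling is \emph{left-monotone} if its support contains no points $(x,z_-)$, $(x,z_+)$, $(x',z')$ with $x<x'$ and $z_-<z'<z_+$.
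\end{definition}

Strict concavity is only required along triples of points of $Z$. By the mean value theorem, the condition holds when $\partial_xc_3$ is strictly concave in $z$.

\begin{theorem}\label{thm:local}
Let $c_3$ be continuous and satisfy the martingale Spence--Mirrlees condition. Then, for any $\sigma_X$ and $\sigma_Z$, problem \eqref{eq:local} has exactly one solution $\gamma$, and $\gamma$ is left-monotone. If $q$ is the quantile function of $\sigma_Z$, then
\begin{equation}\label{eq:explicit}
\gamma(\{x\le t\}\times\cdot\,)=q_\#\big(\mathrm{Leb}|_{(a,a+m)}\big)\qquad\text{for all }t\in\R,
\end{equation}
where $m=\sigma_X(\{x\le t\})$ and $a\in[0,1-m]$ is any number with $\int_a^{a+m}q=m\bar z$. If $\sigma_X$ is non-atomic, $\gamma$ is concentrated on the graphs of a non-increasing map $T_-\le\bar z$ and a non-decreasing map $T_+\ge\bar z$.
\end{theorem}

All of this follows from the next lemma with $S=X$ and $w(x)=x$. A general $S$ makes no difference to the proof, and will be useful in Section 4. For $S$ compact metric, let $V$ consist of the functions $u(s)+v(z)+h(s)z$ on $S\times Z$, with $u,v,h$ continuous.

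\begin{lemma}\label{lem:window}
Let $w\in C(S)$ and $c\in C(S\times Z)$, with $c(s',\cdot)-c(s,\cdot)$ strictly concave whenever $w(s)<w(s')$. Let $\gamma=\sigma(ds)\,k_s(dz)$ be $(c,V)$-minimal. Suppose that, for some $\bar z\in\R$, almost every $k_s$ either equals $\delta_{\bar z}$ or charges both $(-\infty,\bar z)$ and $(\bar z,\infty)$. Then there are a non-increasing $T_-\le\bar z$ and a non-decreasing $T_+\ge\bar z$ such that, for each $t\in\R$, $\gamma$-almost surely,
\begin{equation}\label{eq:window}
\begin{aligned}
w(s)\le t\ &\Longrightarrow\ z\in[T_-(t),T_+(t)],\\
w(s)>t\ &\Longrightarrow\ z\notin(T_-(t),T_+(t)).
\end{aligned}
\end{equation}
If $w_\#\sigma$ is non-atomic, then $z\in\{T_-(w(s)),T_+(w(s))\}$ almost surely.
\end{lemma}

\begin{proof}
Draw $s$ from $\sigma$, and then $z_-$ and $z_+$ independently from $k_s$. Independently of these, draw $(s',z')$ from $\gamma$. The random measure
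\[
\beta=\tfrac13\big(\delta_{(s,z_-)}+\delta_{(s,z_+)}+\delta_{(s',z')}\big)
\]
has mean $\gamma$, so it is almost surely $(c,V)$-minimal by Lemma \ref{lem:mixture}. On the event
\[
N=\{w(s)<w(s'),\ z_-<z'<z_+\},
\]
write $z'=(1-\lambda)z_-+\lambda z_+$. Then
\[
\beta+\tfrac13(\delta_{s'}-\delta_s)\otimes\big((1-\lambda)\delta_{z_-}+\lambda\delta_{z_+}-\delta_{z'}\big)
\]
is a competitor of $\beta$, and it is strictly cheaper by strict concavity. Hence $\PP(N)=0$.

Let $F_t$ be the support of $\gamma(\{w>t\}\times\cdot\,)$, together with $\min Z$ and $\max Z$, and put
\[
T_-(t)=\max\{z\in F_t:z\le\bar z\},\qquad T_+(t)=\min\{z\in F_t:z\ge\bar z\}.
\]
The sets $F_t$ decrease with $t$, so $T_\pm$ are monotone. The second line of \eqref{eq:window} holds by construction. Since $\PP(N)=0$, Fubini's theorem shows that, almost surely on $\{w(s)\le t\}$, the interval $(z_-,z_+)$ misses $F_t$. But if $k_s$ charges $(T_+(t),\infty)$, then it also charges $(-\infty,\bar z)$, so that $z_-<T_+(t)<z_+$ with positive conditional probability. As $T_+(t)\in F_t$, this happens only for a null set of $s$ with $w(s)\le t$. The same argument applies to $T_-(t)$, and proves the first line.

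Finally, $T_\pm$ have countably many discontinuities. If $w_\#\sigma$ is non-atomic, both are almost surely continuous at $w(s)$. Letting rational $t$ tend to $w(s)$ from either side in \eqref{eq:window} gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
The set $\PiB(\sigma_X,\sigma_Z)$ is compact and contains $\sigma_X\otimes\sigma_Z$, so solutions exist. Any solution $\gamma$ is $(c_3,V)$-minimal, and its conditional probabilities have mean $\bar z$. Thus Lemma \ref{lem:window} applies with $w(x)=x$, and gives the statement about graphs.

If $(x,z_\pm)$ and $(x',z')$ lie in $\supp\gamma$ and $x<x'$, take $t\in(x,x')$. By \eqref{eq:window}, $z_\pm\in[T_-(t),T_+(t)]$ and $z'\notin(T_-(t),T_+(t))$. So $\gamma$ is left-monotone.

Again by \eqref{eq:window}, the measure $\gamma(\{x\le t\}\times\cdot\,)\le\sigma_Z$ agrees with $\sigma_Z$ on $(T_-(t),T_+(t))$ and vanishes off $[T_-(t),T_+(t)]$. It is therefore the part of $\sigma_Z$ between two quantile levels. Its mass is $m$ and its first moment is $m\bar z$, so \eqref{eq:explicit} holds for some admissible $a$. If $a<a'$ are both admissible, the functions $q(a+\cdot)\le q(a'+\cdot)$ have the same integral over $(0,m)$, and so agree almost everywhere there. Hence the right side of \eqref{eq:explicit} does not depend on the choice of $a$, and the formula determines $\gamma$.
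\end{proof}

\begin{remark}
Suppose that $c_3$ is as in Theorem \ref{thm:local} and that both two-period problems have unique solutions. The two theorems then leave only one possible limit point, so the solutions for $c_\ep$ converge as $\ep\downarrow0$.
\end{remark}

\section{Uniqueness results for the full three-period problem}

We now recover \cite[Theorems 4.2, 4.5 and 4.8]{PH}, in this order and under somewhat weaker hypotheses. As there, we use the classical device of averaging two solutions to get a third.

\begin{remark}\label{rem:average}
Suppose that $\pi^0,\pi^1\in\PiM$ have the same $XY$ marginal and that, under their average, the law of $z$ given $(x,y)$ is almost surely carried by at most two points. Then $\pi^0=\pi^1$, since their conditional probabilities are carried by these same points and both have mean $y$.
\end{remark}

\subsection{Uniqueness when $\mu_Y$ has two atoms}

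\begin{theorem}
Let $\mu_X$ be non-atomic and $|\supp\mu_Y|=2$. Let $c=c_1(x,y)+c_2(y,z)+c_3(x,z)$, where the terms are continuous and $c_3$ satisfies the martingale Spence--Mirrlees condition. Then \eqref{eq:mot} has a unique solution.
\end{theorem}

\begin{proof}
A law on two given points is determined by its mean, so all elements of $\PiM$ have the same $XY$ marginal. Any solution is $(c_3,W)$-minimal for $W$ as in \eqref{eq:W}, since $c_1+c_2\in W$. By the last paragraph of the proof of Theorem \ref{thm:limit}, its two conditional probabilities $\ka_y$ solve \eqref{eq:local}. Each $\ka_y^X\le\mu_X/\mu_Y(\{y\})$ is non-atomic, so $\ka_y$ lies on two graphs by Theorem \ref{thm:local}. Remark \ref{rem:average} completes the proof.
\end{proof}

\subsection{Uniqueness when $\mu_Y$ has three atoms}

\begin{theorem}
Let $\mu_X$ and $\mu_Z$ be non-atomic, $Y=\{y_0<y_1<y_2\}$ and $Z\cap[y_0,y_2]=\emptyset$. Let $c=f(x,y)z^2$, with $f$ continuous and strictly decreasing in each variable. Then \eqref{eq:mot} has a unique solution.
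\end{theorem}

We follow the plan of \cite{PH}: first identify the law of $f(x,y)$, then that of $(x,y)$.

\begin{proof}
Let $\pi^0,\pi^1$ be solutions. We apply Lemma \ref{lem:window} to their average, with $S=X\times Y$, $w=-f$ and $\bar z=y_1$. The average is a solution, hence $(c,V)$-minimal. Almost every $k_s$ has its mean in $[y_0,y_2]$ and no mass there, so it charges both sides of $y_1$. Thus \eqref{eq:window} holds under the average, and so under both $\pi^i$. Since $\mu_Z$ is non-atomic,
\[
\pi^0(w\le t)=\mu_Z\big([T_-(t),T_+(t)]\big)=\pi^1(w\le t)\qquad\text{for all }t.
\]
In other words, the difference $\Delta$ of the two $XY$ marginals satisfies $w_\#\Delta=0$.

Two laws on $Y$ with equal means differ by a multiple of
\[
\zeta=(y_2-y_1)\delta_{y_0}-(y_2-y_0)\delta_{y_1}+(y_1-y_0)\delta_{y_2}.
\]
Hence $\Delta=\xi\otimes\zeta$ for a signed measure $\xi$ on $X$. Suppose that $\xi\ne0$, and set $x_*=\min\supp|\xi|$ and $t_*=w(x_*,y_1)$. The restriction of $\Delta$ to the open set $\{w<t_*\}$ is non-zero, since this set contains $(x_*,y_0)$. By monotonicity of $w$, the restriction is carried by $X\times\{y_0\}$, where $w$ is injective. So $w_\#\Delta\ne0$ on $(-\infty,t_*)$, a contradiction. Therefore $\Delta=0$.

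Each level set of $w$ has at most three points and $\mu_X$ is non-atomic, so the law of $w$ is non-atomic. The last claim of Lemma \ref{lem:window} and Remark \ref{rem:average} now give $\pi^0=\pi^1$.
\end{proof}

\subsection{Uniqueness when $\mu_X$ and $\mu_Y$ are discrete}

The proof of the last result in \cite{PH} uses the dual attainment theorem of \cite{NST}. A direct perturbation is enough.

\begin{theorem}
Let $\mu_X$ and $\mu_Y$ be carried by countable sets $X_0$ and $Y_0$, and let $\mu_Z$ be non-atomic. Let $c$ be continuous, and suppose that, for distinct $s,s'\in X_0\times Y_0$, the function $c(s,\cdot)-c(s',\cdot)$ agrees with each affine function at no more than countably many points. Then \eqref{eq:mot} has a unique solution.
\end{theorem}

\begin{proof}
Write a solution as $\pi=\sum_s\delta_s\otimes p_s\mu_Z$, with $p_s\ge0$ and $\sum_sp_s=1$. Suppose that $A=\{\min(p_s,p_{s'})>1/n\}$ has positive $\mu_Z$-measure for some $n$ and $s\ne s'$. Let $g$ be $c(s,\cdot)-c(s',\cdot)$ minus its orthogonal projection onto the affine functions in $L^2(\mu_Z|_A)$. Then $g$ is bounded, orthogonal to $1$ and $z$, and non-zero by hypothesis. For small $\tau>0$, the measure
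\[
\pi-\tau(\delta_s-\delta_{s'})\otimes g\,\mu_Z|_A
\]
belongs to $\PiM$ and has cost $\pi(c)-\tau\int_Ag^2\,d\mu_Z<\pi(c)$, a contradiction. So the densities $p_s$ of any solution take only the values $0$ and $1$, almost everywhere. This holds for two solutions and for their average only if the two coincide.
\end{proof}

\end{document}
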